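# A SHORT CONVERGENCE PROOF FOR THE DOUBLE-INERTIAL PROXIMAL GRADIENT ALGORITHM UNDER THE KURDYKA-ŁOJASIEWICZ PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Cai, Song and Gao introduced the double-inertial proximal gradient algorithm (DiPGA) for difference-of-convex programming. Their main theorem says that, if the primal-dual objective is a Kurdyka-Łojasiewicz (KL) function and the step sizes are given by two specific formulas, then every bounded DiPGA sequence has finite length and converges to a critical point. We give a short, self-contained proof. One inequality yields both the descent estimate and the criticality of cluster points. The KL inequality, applied to the objective itself, shows that the steps ending near any given point have finite total length, and compactness finishes the argument. The proof works under an explicit step size condition which the original formulas satisfy.

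**Key words:** *difference-of-convex programming, inertial proximal gradient algorithm, finite length, Kurdyka-Łojasiewicz property*

**Mathematics Subject Classification:** *90C26, 49M29, 65K05*

## 1 Introduction

This paper concerns the convergence of an inertial method for difference-of-convex (DC) programming. The classical method for such problems is the DC algorithm of Tao and An [13], which linearizes the concave part by a subgradient. Banert and Boţ [2] passed to a primal-dual objective $\Phi$ and treated both nonsmooth parts by proximal steps. Following the inertial schemes of [5, 10, 11], Wang, Cai, Song and Gao [14] added two kinds of inertia to that method and obtained DiPGA. They proved [14, Theorem 4.9] that, when $\Phi$ is a Kurdyka-Łojasiewicz (KL) function and the step sizes follow their formulas, every bounded DiPGA sequence has finite length and converges to a critical point of $\Phi$.

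The proof in [14], which is the only written proof of this theorem known to us, follows the scheme of Bolte, Sabach and Teboulle [4]. It builds a Lyapunov function $S$ of four variables, estimates $\partial S$, studies the cluster set, applies the uniformized KL property to $S$, and sums a two-step recursion. It also needs $S$ to have the KL property, although this is assumed only for $\Phi$. The passage from $\Phi$ to $S$ is not discussed in [14]. Results of this kind are due to Li and Pong [7], Wang and Wang [15] and Josz, Lai and Li [6]. The version required here follows from Xu, Li and Pong [16, Proposition 2.1] by a linear change of variables.

The last part of that proof could be replaced by an abstract convergence theorem such as that of Ochs [9]. This only moves the work, since the proof of that theorem again uses the cluster set and uniformization. The alternative approach of Attouch, Bolte and Svaiter [1] needs an induction which keeps the iterates inside one KL neighborhood.

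The closest argument to ours is that of Yang [17, Theorem 6], for a randomized block method with decreasing objective values. By distinguishing two cases, it applies the KL inequality at a point whose value differs by a quadratic error from the quantity that decreases. The desingularizing function $\vartheta$ is replaced by $2\vartheta(\tau/2)+\sqrt{\tau}$. We use the same device and claim no novelty for it. In [17] it comes after an analysis of the cluster set and a uniformization, both of which we avoid.

We simplify the proof in three ways. First, we compare the new iterate with an arbitrary point in a single inequality. It gives the descent estimate, and its limit gives the value and the criticality of a cluster point. Second, we use only a decreasing sequence of numbers in place of $S$, so neither $\partial S$ nor the KL property of $S$ is needed. Third, we sum only the steps that end in one KL neighborhood. It does not matter how often the iterates leave it, so no trapping induction or uniformized KL property is needed. The result, Theorem 4.5, covers bounded sequences when $\Phi$ is a KL function and the step sizes satisfy (4.5). It contains [14, Theorem 4.9], and its proof uses only textbook facts.

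Section 2 collects these facts and Section 3 describes the problem. Section 4 states the algorithm and gives the proof. Section 5 concludes.

## 2 Preliminaries

All spaces are finite-dimensional real Hilbert spaces, and products carry the norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. We write $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$, and $\partial f$ denotes the limiting subdifferential of $f$.

Let $f$ be proper, convex and lower semicontinuous. Then so is its conjugate $f^*$, and for $\lambda>0$ (see [3])

$$x=\operatorname{prox}_{\lambda f}(a)\iff (a-x)/\lambda\in\partial f(x). \tag{2.1}$$

For such $f$, the set $\partial f$ is the subdifferential of convex analysis, and $\partial(f+F)=\partial f+\nabla F$ for every continuously differentiable $F$ [12, Proposition 8.12 and Exercise 8.8].

**Definition 2.1** (KL property [1])**.** A proper lower semicontinuous function $f$ has the KL property at $z^*\in\operatorname{dom}\partial f$ if there are $\eta\in(0,+\infty]$, an open neighborhood $U$ of $z^*$ and a continuous concave function $\vartheta:[0,\eta)\to\mathbb R_+$ such that $\vartheta(0)=0$, $\vartheta$ is $C^1$ with $\vartheta'>0$ on $(0,\eta)$, and

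$$\vartheta'(f(z)-f(z^*))\operatorname{dist}(0,\partial f(z))\ge1 \tag{2.2}$$

for all $z\in U$ with $0<f(z)-f(z^*)<\eta$. It is a KL function if this holds at every point of $\operatorname{dom}\partial f$.

**Lemma 2.2.** *If $\varphi$ is convex and differentiable with $L_1$-Lipschitz gradient, then for all $a,b,x$,*

$$\varphi(a)\le\varphi(x)+\langle\nabla\varphi(b),a-x\rangle+\frac{L_1}{2}\|a-b\|^2 .$$

*Proof.* Add the descent lemma $\varphi(a)\le\varphi(b)+\langle\nabla\varphi(b),a-b\rangle+\frac{L_1}{2}\|a-b\|^2$ (see [8]) and the convexity inequality $\varphi(b)\le\varphi(x)+\langle\nabla\varphi(b),b-x\rangle$. □

## 3 Problem Statement

The setting is that of [2, 14]. The functions $g:\mathbb H\to\overline{\mathbb R}$ and $h:\mathbb G\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous. The function $\varphi:\mathbb H\to\mathbb R$ is convex and differentiable with $L_1$-Lipschitz gradient, and $K:\mathbb H\to\mathbb G$ is linear with adjoint $K^*$. The DC problem of minimizing $g(x)+\varphi(x)-h(Kx)$ has the primal-dual form

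$$\min_{x\in\mathbb H,\ y\in\mathbb G}\ \Phi(x,y):=g(x)+\varphi(x)+h^*(y)-\langle y,Kx\rangle. \tag{3.1}$$

The function $\Phi$ is proper and lower semicontinuous. It is a separable convex function plus a smooth one, so

$$\partial\Phi(x,y)=\big(\partial g(x)+\nabla\varphi(x)-K^*y\big)\times\big(\partial h^*(y)-Kx\big). \tag{3.2}$$

A point $(x,y)$ is *critical* if $0\in\partial\Phi(x,y)$. By (3.2), this agrees with [14, Definition 3.2]. The two factors in (3.2) are the subdifferentials of the convex functions $\Phi(\cdot,y)$ and $\Phi(x,\cdot)$. Hence $(x,y)\in\operatorname{dom}\Phi$ is critical exactly when $x$ minimizes $\Phi(\cdot,y)$ and $y$ minimizes $\Phi(x,\cdot)$.

## 4 DiPGA and its Convergence Analysis

**Algorithm 1** (DiPGA [14])**.** Fix $\alpha_1,\alpha_2,\beta_1,\beta_2\in[0,1)$, $\gamma,\mu>0$ and starting points $\bar x_0=x_0$, $\bar y_0=y_0$. The points $\bar x_{-1},\bar y_{-1}$ may be arbitrary. For $n\ge0$, set

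$$x_{n+1}=\operatorname{prox}_{\gamma g}\big(x_n+\gamma K^*\bar y_n-\gamma\nabla\varphi(\bar x_n)+\beta_1(x_n-\bar x_{n-1})\big), \tag{4.1}$$

$$\bar x_{n+1}=x_{n+1}+\alpha_1(x_{n+1}-\bar x_n), \tag{4.2}$$

$$y_{n+1}=\operatorname{prox}_{\mu h^*}\big(y_n+\mu K\bar x_{n+1}+\beta_2(y_n-\bar y_{n-1})\big), \tag{4.3}$$

$$\bar y_{n+1}=y_{n+1}+\alpha_2(y_{n+1}-\bar y_n). \tag{4.4}$$

Put $q_i:=\alpha_i^2+(\alpha_i-\beta_i)^2$ and $\sigma:=\alpha_2(1+\alpha_1)+\alpha_1(1+\alpha_2)$. Our condition on the parameters is

$$A:=\frac{1-q_1}{\gamma}-L_1>0,\qquad B:=\frac{1-q_2}{\mu}>0,\qquad AB>\sigma^2\|K\|^2. \tag{4.5}$$

**Remark 4.1.** The parameters of [14, Theorem 4.9] satisfy (4.5). There one takes $\epsilon>0$ with $s_i:=1-\epsilon-(1+\epsilon)q_i>0$ for $i=1,2$. After substitution of $\delta_1$ and $\delta_2$, formulas (4.17) and (4.18) of [14] read

$$\frac1\gamma=L_1+2+\alpha_2+\frac{1+\epsilon}{s_1}\big((L_1+2+\alpha_2)q_1+\alpha_1\big),$$

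$$\frac1\mu=\|K\|^2\Big(\alpha_1^2+\frac{1+\epsilon}{s_2}\big(\alpha_1^2q_2+\alpha_2^2(1+\alpha_1)+\alpha_1^2\alpha_2\big)\Big).$$

The second formula defines $\mu$ only if $K\ne0$ and $(\alpha_1,\alpha_2)\ne(0,0)$. Multiplying the formulas by $1-q_1$ and $1-q_2$ respectively, and using $1-q_i>s_i>0$, we get

$$A\ge(1+\alpha_1)+(1+\alpha_2),\qquad B\ge\|K\|^2\big(\alpha_2^2(1+\alpha_1)+\alpha_1^2(1+\alpha_2)\big)>0.$$

The bound on $A$ is strict if $\alpha_1>0$, and the bound on $B$ is strict if $\alpha_2>0$. The Cauchy-Schwarz inequality now gives $AB>\sigma^2\|K\|^2$.

### 4.1 Some preparations

Let $z_n:=(x_n,y_n)$. For $n\ge1$, the value $\Phi(z_n)$ is finite because $x_n$ and $y_n$ are proximal points. For such $n$ we set

$$u_n:=x_n-\bar x_{n-1},\qquad v_n:=y_n-\bar y_{n-1},\qquad w_n:=(u_n,v_n).$$

Then $\bar x_n=x_n+\alpha_1u_n$ and $\bar y_n=y_n+\alpha_2v_n$, so

$$\Delta x_n:=x_{n+1}-x_n=u_{n+1}+\alpha_1u_n,\qquad \Delta y_n:=y_{n+1}-y_n=v_{n+1}+\alpha_2v_n. \tag{4.6}$$

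With $p_n:=(\beta_1u_n-\Delta x_n)/\gamma$ and $r_n:=(\beta_2v_n-\Delta y_n)/\mu$, the equivalence (2.1) turns (4.1) and (4.3) into

$$p_n+K^*\bar y_n-\nabla\varphi(\bar x_n)\in\partial g(x_{n+1}),\qquad r_n+K\bar x_{n+1}\in\partial h^*(y_{n+1}). \tag{4.7}$$

**Lemma 4.2.** *For all $n\ge1$ and all $(x,y)\in\mathbb H\times\mathbb G$,*

$$\begin{aligned}\Phi(z_{n+1})\le\Phi(x,y)&+\langle p_n+K^*(\bar y_n-y),\,x_{n+1}-x\rangle\\&+\langle r_n+\alpha_1Ku_{n+1},\,y_{n+1}-y\rangle+\frac{L_1}{2}\|u_{n+1}\|^2.\end{aligned} \tag{4.8}$$

*Proof.* By (4.7), Lemma 2.2 and bilinearity,

$$\begin{aligned}
g(x_{n+1})&\le g(x)+\langle p_n+K^*\bar y_n-\nabla\varphi(\bar x_n),x_{n+1}-x\rangle,\\
h^*(y_{n+1})&\le h^*(y)+\langle r_n+K\bar x_{n+1},y_{n+1}-y\rangle,\\
\varphi(x_{n+1})&\le\varphi(x)+\langle\nabla\varphi(\bar x_n),x_{n+1}-x\rangle+\tfrac{L_1}{2}\|u_{n+1}\|^2,\\
-\langle y_{n+1},Kx_{n+1}\rangle&=-\langle y,Kx\rangle-\langle K^*y,x_{n+1}-x\rangle-\langle Kx_{n+1},y_{n+1}-y\rangle.
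\end{aligned}$$

Add the four lines. □

**Lemma 4.3.** *Assume (4.5). There are a nonincreasing real sequence $\{E_n\}_{n\ge1}$ and a constant $C>0$ such that, with $d_n:=\sqrt{E_n-E_{n+1}}$, the following hold for all $n\ge1$.*

(i) $0\le E_n-\Phi(z_{n+1})\le Cd_n^2$.

(ii) *Each of $\|w_{n+1}\|$, $\|p_n\|$, $\|r_n\|$, $\|z_{n+1}-z_n\|$ and $\operatorname{dist}(0,\partial\Phi(z_{n+1}))$ is at most $Cd_n$.*

*Proof.* Take $(x,y)=z_n$ in (4.8) and expand the terms containing $K$ by (4.6):

$$\begin{aligned}\Phi(z_{n+1})-\Phi(z_n)\le{}&\langle p_n,\Delta x_n\rangle+\langle r_n,\Delta y_n\rangle+\tfrac{L_1}{2}\|u_{n+1}\|^2\\
&+\alpha_2(1+\alpha_1)\langle v_n,Ku_{n+1}\rangle+\alpha_1\alpha_2\langle v_n,Ku_n\rangle+\alpha_1\langle v_{n+1},Ku_{n+1}\rangle.\end{aligned} \tag{4.9}$$

Since $u_{n+1}=\Delta x_n-\alpha_1u_n$, expanding the squares shows that

$$2\gamma\langle p_n,\Delta x_n\rangle=q_1\|u_n\|^2-\|u_{n+1}\|^2-\|\Delta x_n+(\alpha_1-\beta_1)u_n\|^2\le q_1\|u_n\|^2-\|u_{n+1}\|^2.$$

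In the same way, $2\mu\langle r_n,\Delta y_n\rangle\le q_2\|v_n\|^2-\|v_{n+1}\|^2$.

The three coefficients in the second line of (4.9) are nonnegative and sum to $\sigma$. To each of those terms we apply

$$2\langle v,Ku\rangle\le\kappa\big(A\|u\|^2+B\|v\|^2\big),\qquad\kappa:=\|K\|/\sqrt{AB}.$$

With $a:=q_1/\gamma+\alpha_1\alpha_2\kappa A\ge0$ and $b:=q_2/\mu+(\sigma-\alpha_1)\kappa B\ge0$, the result is

$$\begin{aligned}2\big(\Phi(z_{n+1})-\Phi(z_n)\big)\le{}&a\big(\|u_n\|^2-\|u_{n+1}\|^2\big)+b\big(\|v_n\|^2-\|v_{n+1}\|^2\big)\\&-(1-\sigma\kappa)\big(A\|u_{n+1}\|^2+B\|v_{n+1}\|^2\big).\end{aligned}$$

By (4.5), $\rho:=\frac14(1-\sigma\kappa)\min\{A,B\}$ is positive. Hence the numbers

$$E_n:=\Phi(z_n)+\frac a2\|u_n\|^2+\frac b2\|v_n\|^2+\rho\|w_n\|^2$$

satisfy

$$E_n-E_{n+1}\ge\rho\big(\|w_n\|^2+\|w_{n+1}\|^2\big). \tag{4.10}$$

We have $E_n-\Phi(z_{n+1})=d_n^2+\big(E_{n+1}-\Phi(z_{n+1})\big)$, and the last bracket lies between $0$ and a constant times $\|w_{n+1}\|^2$. So (4.10) gives (i).

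By (3.2) and (4.7),

$$\big(p_n-K^*v_{n+1}+\nabla\varphi(x_{n+1})-\nabla\varphi(\bar x_n),\ r_n+\alpha_1Ku_{n+1}\big)\in\partial\Phi(z_{n+1}).$$

The difference of gradients has norm at most $L_1\|u_{n+1}\|$. By (4.6), the vectors $p_n$, $r_n$ and $z_{n+1}-z_n$ are fixed linear functions of $(w_n,w_{n+1})$. So (4.10) also gives (ii). □

### 4.2 Convergence analysis of DiPGA

A second use of (4.8) gives what we need about cluster points.

**Lemma 4.4.** *Assume (4.5) and let $\{z_n\}$ be bounded. Then $E_n$ decreases to a finite limit $\ell$, and every cluster point $z^*$ of $\{z_n\}$ is critical and satisfies $\Phi(z^*)=\ell$.*

*Proof.* The lower semicontinuous function $\Phi$ is bounded below on bounded sets, and $E_n\ge\Phi(z_{n+1})$. Thus $\ell$ is finite, $d_n\to0$, and $\Phi(z_n)\to\ell$ by Lemma 4.3(i).

Pass to the limit in (4.8) along a subsequence with $z_{n+1}\to z^*=(x^*,y^*)$. By Lemma 4.3(ii), the vectors $p_n$, $r_n$, $w_{n+1}$ tend to $0$, and so $\bar y_n=y_{n+1}-v_{n+1}\to y^*$. Therefore

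$$\Phi(z^*)\le\ell\le\Phi(x,y)+\langle y^*-y,K(x^*-x)\rangle\qquad\text{for all }(x,y),$$

where the first inequality is lower semicontinuity. The choice $(x,y)=z^*$ gives $\Phi(z^*)=\ell$. The choice $y=y^*$ shows that $x^*$ minimizes $\Phi(\cdot,y^*)$, and the choice $x=x^*$ shows that $y^*$ minimizes $\Phi(x^*,\cdot)$. □

We can now prove the main theorem.

**Theorem 4.5.** *Let $\Phi$ be a KL function and let the parameters satisfy (4.5), as those of [14, Theorem 4.9] do by Remark 4.1. If the sequence $\{z_n\}$ generated by DiPGA is bounded, then*

$$\sum_{n=0}^{+\infty}\|z_{n+1}-z_n\|<+\infty,$$

*and $\{z_n\}$ converges to a critical point of $\Phi$.*

*Proof.* Subtracting a constant from $\Phi$ and from $E_n$, we may assume $\ell=0$. We claim that every $z^*\in\mathbb H\times\mathbb G$ has an open neighborhood $U$ such that

$$\sum_{n\ge1:\ z_{n+1}\in U}d_n<+\infty. \tag{4.11}$$

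If $z^*$ is not a cluster point, choose $U$ so that the sum has finitely many terms. If it is one, then $z^*\in\operatorname{dom}\partial\Phi$ and $\Phi(z^*)=0$ by Lemma 4.4. Take $U,\eta,\vartheta$ from Definition 2.1, choose $N$ with $E_N<\eta$, and define

$$\psi(\tau):=2C\vartheta(\tau/2)+2\sqrt{2C\tau},\qquad 0\le\tau<\eta.$$

This function is nonnegative, increasing and concave, with $\psi'(\tau)=C\vartheta'(\tau/2)+\sqrt{2C/\tau}$ for $\tau>0$.

Let $n\ge N$ satisfy $z_{n+1}\in U$ and $d_n>0$. Then $0<E_n<\eta$ and $\Phi(z_{n+1})\le E_n$. There are two cases.

(a) If $\Phi(z_{n+1})\ge E_n/2$, then (2.2) applies at $z_{n+1}$. Since $\vartheta'$ is nonincreasing, Lemma 4.3(ii) gives $1\le Cd_n\vartheta'(E_n/2)$.

(b) If $\Phi(z_{n+1})<E_n/2$, then Lemma 4.3(i) gives $E_n/2\le Cd_n^2$, that is, $1\le d_n\sqrt{2C/E_n}$.

In both cases $1\le d_n\psi'(E_n)$. Multiplying by $d_n$ and using concavity, we obtain

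$$d_n\le\psi'(E_n)(E_n-E_{n+1})\le\psi(E_n)-\psi(E_{n+1}).$$

The differences on the right are nonnegative for every $n\ge N$, and their sum over all $n\ge N$ is at most $\psi(E_N)$. This proves (4.11).

Finitely many of these neighborhoods cover the compact closure of $\{z_n\}$, so $\sum_nd_n<+\infty$. By Lemma 4.3(ii), $\sum_n\|z_{n+1}-z_n\|<+\infty$. Hence $\{z_n\}$ converges, and its limit is critical by Lemma 4.4. □

**Remark 4.6.** The uniformized KL property [4, Lemma 6] also rests on a finite cover. There the cover is used to build one desingularizing function near the whole cluster set, which must be shown to be compact and to attract the iterates. Here the cover is used only to add up finitely many convergent series.

## 5 Conclusions

We gave a short proof that bounded DiPGA sequences have finite length and converge to a critical point when $\Phi$ is a KL function and (4.5) holds. This includes all parameters allowed in [14, Theorem 4.9]. The algorithm enters only through (4.6), the inclusions (4.7) and their consequence (4.8). The KL inequality is used once, for $\Phi$ itself, and no KL calculus, uniformization, trapping induction or two-step recursion is required.
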